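# Descent-Ascent with Two Bregman Steps for Nonsmooth, Nonconvex Minimax: Convergence for Arbitrary Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Teboulle analyzed parallel and alternating proximal gradient descent-ascent for nonsmooth, nonconvex-strongly concave minimax problems, allowing a Bregman distance in the descent step. Their ascent step stays Euclidean, and three of their four Lipschitz conditions remain in force. We remove these restrictions. Suppose that the coupling function is $L$-smooth relative to a sum of two kernels and $\sigma$-strongly concave relative to the second, and let $\kappa=L/\sigma\ge2$. With both steps of Bregman type, both methods have summable residuals whenever the descent step size is at most $1/(2(\kappa+2)^2L)$. The kernels need no strong convexity, symmetry, conditioning, or triangle-type inequality. The step size is asymptotically sharp, including the factor 2, because the methods can cycle at $1/(2(\kappa-1)^2L)$ even with Euclidean kernels. We also prove an $O(\kappa^2\epsilon^{-2})$ complexity bound, global convergence under local regularity and the Kurdyka–Łojasiewicz property, and a strict separation between the admissible step sizes of the two methods.

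**MSC2020 Subject Classifications:** 90C26, 90C47, 49K35, 65K05

**Keywords:** nonconvex nonsmooth minimax • Bregman distance • relative smoothness • descent-ascent • Kurdyka–Łojasiewicz property

## 1. Introduction

Robust and adversarial models in optimization and learning often take the form

$$\min_{u}\max_{v}\ \{K(u,v):=f(u)+c(u,v)-g(v)\},\tag{M}$$

where $c$ is differentiable and $f,g$ are nonsmooth. When $K$ is nonconvex in $u$ and strongly concave in $v$, one looks for a critical point of

$$\min_u\ \{\Theta(u):=f(u)+\phi(u)\},\qquad \phi(u):=\max_v\{c(u,v)-g(v)\}.\tag{P}$$

The simplest methods take one proximal gradient step in each variable per iteration. For a Lipschitz continuous $\nabla c$, they were studied by Lin et al. [16], Boţ and Böhm [5], Chen et al. [8], and Tapia-Riera et al. [20], among others. Cohen and Teboulle [9] treated the parallel and alternating versions together, for a general lower semicontinuous (lsc) function $f$.

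In minimization, a Lipschitz gradient is unnecessary. It suffices that $Lh$ minus the smooth term be convex for some kernel $h$, provided that the step uses the Bregman distance of $h$. This property is called *smooth adaptability* or *relative smoothness* (Bauschke et al. [1], Bolte et al. [4], Lu et al. [17]). Cohen and Teboulle [9, section 5] brought it to the $u$-step of descent-ascent. Their $v$-step remains Euclidean, and the maps $\nabla_uc(u,\cdot)$, $\nabla_vc(\cdot,v)$, and $\nabla_vc(u,\cdot)$ must still be globally Lipschitz. This excludes multiplicative updates on the simplex, as well as couplings $\sum_iv_iF_i(u)$ with nonlinear polynomials $F_i$.

We ask whether both steps can be of Bregman type, with all the global assumptions stated relative to the kernels. The obstacle is the motion of the inner maximizer. The analysis in [9] contracts the distance to the current maximizer and then passes to the next maximizer by the triangle inequality. Bregman distances have no such inequality, and Example 2 shows that no kernel-independent one-step estimate can replace it.

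The answer is nevertheless positive. Let $h$ and $\psi$ be strictly convex $C^1$ kernels for which the subproblems are solvable, and suppose that

$$L\big(h(u)+\psi(v)\big)\pm c(u,v)\ \text{ are convex in }(u,v),\qquad -c(u,\cdot)-\sigma\psi\ \text{ is convex}.\tag{1.1}$$

For Euclidean kernels, (1.1) is the usual $L$-smooth, $\sigma$-strongly concave model. With $\kappa=L/\sigma\ge 2$ and descent step size $\alpha$, we prove the following for both methods.

- If $1/\alpha\ge2(\kappa+2)^2L$, then the Bregman step lengths and the inner errors are summable from every starting point (Theorem 2).
- With half the largest such step size, the complexity is $O(\kappa^2L\Delta\epsilon^{-2})$, where $\Delta$ measures the initial error and the hidden constant is absolute (Theorem 3). This is the order known in the Euclidean case [16].
- Under local regularity and the Kurdyka–Łojasiewicz (KL) property, iterates that stay in a compact subset of the domain of $h$ converge to a critical point of $\Theta$ (Theorem 4).
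- If $1/\alpha\le2(\kappa-1)^2L$, then the iterates can cycle through noncritical points (Corollary 1).

Thus, to leading order, arbitrary kernels admit the same step size as Euclidean ones. Our bounds are also precise enough to show that the alternating method admits strictly larger step sizes than the parallel method in the worst case. Cohen and Teboulle [9] suggested this on the basis of their sufficient conditions.

The proof has two main ingredients. The first is an inequality for mixed differences of $c$ that follows from (1.1) alone (Proposition 1). Unlike Bregman distances, mixed differences add up along a path. The second is a bound on the total inner error, obtained by comparing the entire past of the ascent sequence with the current maximizer (Lemma 4).

**Remark 1 (Comparison with Related Work).** Huang et al. [14] use mirror steps in both variables, and Bylinkin et al. [6] use a Bregman ascent step, but both work with Lipschitz gradients. For time-varying relatively smooth convex costs, Eshraghi and Liang [10] assume that the Bregman distance is Lipschitz in its first argument. For stochastic minimization, Zhang [21] and Qiu et al. [18] control errors through conditioning assumptions on the kernel. We know of no earlier guarantee for descent-ascent under (1.1) alone. Ha [13] showed that a step size ratio of order $\kappa^2$ is necessary when the inner problem satisfies only a Polyak–Łojasiewicz inequality. Our cycles have a strongly concave quadratic inner problem, but they use a nonconvex $f$ and say nothing about the case $f=0$. Lee et al. [15] separated alternating from parallel updates for strongly convex-strongly concave problems. Finally, holding a comparison point fixed over many ascent steps is a device from the Euclidean nonconvex-concave analyses in [5, 16], and Lemma 4 builds on it.

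### 1.1. Notation

We write $\partial$ for the limiting subdifferential (Rockafellar and Wets [19]) and call $u$ critical for $\Theta$ if $0\in\partial\Theta(u)$. A *kernel* is a strictly convex $C^1$ function on a nonempty open convex set. For a kernel $\psi$, let

$$D_\psi(v,y):=\psi(v)-\psi(y)-\langle\nabla\psi(y),v-y\rangle,\qquad S_\psi(v,y):=D_\psi(v,y)+D_\psi(y,v).$$

## 2. The Non-Euclidean Minimax Model and the Two Algorithms

Fix kernels $h$ on $\mathcal U\subseteq\mathbb R^n$ and $\psi$ on $\mathcal V\subseteq\mathbb R^m$, and consider (M) over $\mathcal U\times\mathcal V$. Our standing assumption keeps separate constants for the blocks. Section 2.1 derives its items ii and iii from (1.1).

**Assumption 1 (Model (M)).**

i. *The function $f:\mathcal U\to(-\infty,\infty]$ is proper and lsc, $g:\mathcal V\to(-\infty,\infty]$ is proper and convex with domain $V$, and $c$ is $C^1$ on $\mathcal U\times\mathcal V$. Moreover, $\underline\Theta:=\inf\Theta>-\infty$.*

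ii. *There are $L_{uu}\ge0$ and $L_{vv}\ge2\sigma>0$ such that, for all $u\in\mathcal U$ and $v\in V$, the function $L_{uu}h-c(\cdot,v)$ is convex on $\mathcal U$, and the functions $L_{vv}\psi+c(u,\cdot)$ and $-c(u,\cdot)-\sigma\psi$ are convex on $V$.*

iii. *There is $\mu>0$ such that, for all $x,u\in\mathcal U$, $v,y\in V$, and $\tau\ge1$,*

$$|c(x,y)-c(u,y)-c(x,v)+c(u,v)|\le\tau\mu D_h(x,u)+\frac{\sigma}{2\tau}S_\psi(v,y).\tag{2.1}$$

iv. *For every $u\in\mathcal U$, the function $c(u,\cdot)-g$ attains its maximum on $V$. Subproblems (2.2) and (2.3) have solutions for all $u^k\in\mathcal U$ and $v^k,w^k\in V$.*

Item iv is the customary well-posedness requirement for Bregman methods. The inequality $L_{vv}\ge2\sigma$ can be arranged by increasing $L_{vv}$.

**Algorithm 1 (Doubly Bregman Descent-Ascent, DBDA)**

Input: $(u^0,v^0)\in\operatorname{dom}f\times V$ and $\alpha>0$. Set $\iota=1$ for the parallel method and $\iota=0$ for the alternating method.

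For $k=0,1,2,\ldots$

$$v^{k+1}=\arg\max_{v\in V}\{\langle\nabla_vc(u^k,v^k),v\rangle-g(v)-L_{vv}D_\psi(v,v^k)\},\tag{2.2}$$

$$u^{k+1}\in\arg\min_{u\in\mathcal U}\Big\{f(u)+\langle\nabla_uc(u^k,w^k),u\rangle+\frac1\alpha D_h(u,u^k)\Big\},\quad\text{where }w^k:=v^{k+1-\iota}.\tag{2.3}$$

Throughout, we use the constants

$$\kappa:=\frac{L_{vv}}\sigma,\qquad q:=1-\frac1\kappa,\qquad \ell:=\kappa-1+\iota,\qquad \Lambda:=L_{uu}+2(\kappa+\iota)\mu.\tag{2.4}$$

The step size condition will be $\alpha<1/\Lambda$.

**Remark 2 (Lipschitz Coupling).** Suppose that $h,\psi$ are 1-strongly convex and $\nabla_uc(u,\cdot)$ is $L_{uv}$-Lipschitz, as in [9]. The left side of (2.1) is then at most $L_{uv}\|x-u\|\|v-y\|$, so (2.1) holds with $\mu=L_{uv}^2/\sigma$. Item ii places the strong concavity in $c$, whereas [9] imposes it on $c(u,\cdot)-g$. If $g-\sigma'\psi$ is convex, then $\sigma'\psi$ can be moved from $g$ to $-c$. This adds $\sigma'$ to $L_{vv}$ and leaves the iterates unchanged.

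### 2.1. Joint Smooth Adaptability

Only the one-sided distance $D_h(x,u)$ appears in (2.1). This matters because, for a general nonconvex $f$, step (2.3) provides a decrease in $D_h(u^{k+1},u^k)$ but not in the reversed distance.

**Proposition 1 (Mixed Difference Inequality).** *Suppose that $L(h(u)+\psi(v))\pm c(u,v)$ are convex on $\mathcal U\times V$. Then, for all $x,u\in\mathcal U$ and $v,y\in V$,*

$$|c(x,y)-c(u,y)-c(x,v)+c(u,v)|\le L\sqrt{2D_h(x,u)S_\psi(v,y)}+2LD_h(x,u).\tag{2.5}$$

*Consequently, if (1.1) holds on $\mathcal U\times V$ with $L\ge2\sigma$, then items ii and iii of Assumption 1 hold with $L_{uu}=L_{vv}=L$ and $\mu=(\kappa+2)L$. In this case, $\Lambda<2(\kappa+2)^2L$.*

**Proof.** For $t,s\in[0,1]$, put

$$G(t,s)=c(u+t(x-u),v+s(y-v)),\quad A(t)=h(u+t(x-u)),\quad B(s)=\psi(v+s(y-v)).$$

Then $D:=D_h(x,u)=A(1)-A(0)-A'(0)$ and $S:=S_\psi(v,y)=B'(1)-B'(0)$.

First suppose that $G,A,B$ are $C^2$. The Hessians of $L(A+B)\pm G$ are positive semidefinite, so $|G_{tt}|\le LA''$. Changing the sign of the off-diagonal entries of one Hessian and averaging with the other gives $G_{ts}^2\le L^2A''B''$. Hence $H(t):=G(t,1)-G(t,0)$ satisfies

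$$|H'(t)|\le L\sqrt{A''(t)}\int_0^1\sqrt{B''(s)}\,ds\le L\sqrt{A''(t)S},\qquad |H''(t)|\le2LA''(t).$$

Integration by parts yields

$$H(1)-H(0)=\int_0^12(1-t)H'(t)\,dt+\int_0^1t(1-t)H''(t)\,dt.$$

Recall that $D=\int_0^1(1-t)A''(t)\,dt$. By the Cauchy–Schwarz inequality, the first integral is at most $L\sqrt{2DS}$ in absolute value. The second is at most $2LD$ in absolute value. This proves (2.5) in the $C^2$ case.

In general, let $T,T'$ be independent random variables with a smooth density compactly supported in $(0,1)$. Replace $(t,s)$ by $((1-\varepsilon)t+\varepsilon T,(1-\varepsilon)s+\varepsilon T')$ in $G,A,B$ and take expectations. The resulting functions are smooth, satisfy the same convexity conditions, and converge to $G,A,B$ in $C^1$ as $\varepsilon\downarrow0$. Thus (2.5) passes to the limit.

Finally, $L\sqrt{2DS}\le\tau(L^2/\sigma)D+\sigma S/(2\tau)$, and $2LD\le2\tau LD$ for $\tau\ge1$. This gives (2.1) with the stated $\mu$, and then $\Lambda\le(2\kappa^2+6\kappa+5)L$. Item ii follows by fixing one variable in (1.1). □

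**Example 1 (Robust Sparse Quadratic Inverse Problems).** Let $F_i(u)=(\langle u,A_iu\rangle-b_i)^2$ and $f=\lambda\|\cdot\|_0$ with $\lambda>0$. Let $g$ be the indicator of $\{\sum_iv_i=1\}$ on $\mathcal V=\mathbb R^m_{++}$. For $Q\succeq0$, set

$$c(u,v)=\sum_iv_iF_i(u)-\tfrac12\langle v,Qv\rangle-\sigma\psi(v),\quad \psi(v)=\sum_iv_i\log v_i,\quad h(u)=\tfrac18\|u\|^8+\tfrac12\|u\|^2.$$

Choose $M$ such that $\|\nabla F_i(u)\|^2\le M^2(1+\|u\|^6)$, $\|\nabla^2F_i(u)\|\le M(1+\|u\|^6)$, and $|Q_{ij}|\le M$. We have $\nabla^2h(u)\succeq(1+\|u\|^6)I$, and $\|\xi\|_1^2\le\langle\xi,\nabla^2\psi(v)\xi\rangle$ for $v\in V$. Comparing Hessians gives (1.1) with $L=2M+2\sigma$. Step (2.2) is a multiplicative weights update. The map $\nabla_vc(\cdot,v)$ is quartic, so the results of [9] do not apply.

### 2.2. The Induced Minimization Problem

We use a standard fact that goes back to Chen and Teboulle [7].

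**Lemma 1 (Three-Point Inequality).** *Let $\Gamma:V\to\mathbb R$ and $a>0$. If $\Gamma-a\psi$ is convex on $V$ and $z$ minimizes $\Gamma$ over $V$, then $\Gamma(v)-\Gamma(z)\ge aD_\psi(v,z)$ for all $v\in V$.*

**Proof.** With $\chi=\Gamma-a\psi$ and $t\in(0,1]$, minimality and convexity give

$$0\le\chi(v)-\chi(z)+\frac at\big[\psi(z+t(v-z))-\psi(z)\big].$$

Let $t\downarrow0$. □

In particular, $\Gamma_u:=g-c(u,\cdot)$ has a unique minimizer, denoted by $v^*(u)$.

We also need a growth property. Let $Y\subset\mathcal V$ be compact. For every sufficiently small $r>0$, there is $a>0$ such that

$$D_\psi(v,y)\ge a\|v-y\|\qquad\text{whenever }y\in Y,\ v\in\mathcal V,\ \|v-y\|\ge r.\tag{2.6}$$

For $\|v-y\|=r$, this follows from compactness and strict convexity. It extends to larger distances because $D_\psi(\cdot,y)$ is convex and vanishes at $y$.

**Lemma 2 (Differentiability of $\phi$).** *For all $x,u\in\mathcal U$, we have $\sigma S_\psi(v^*(x),v^*(u))\le2\mu D_h(x,u)$ and*

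$$0\le\phi(x)-\phi(u)-c(x,v^*(u))+c(u,v^*(u))\le2\mu D_h(x,u).\tag{2.7}$$

*The map $v^*$ is continuous, and $\phi$ is $C^1$ with $\nabla\phi(u)=\nabla_uc(u,v^*(u))$.*

**Proof.** Let $y=v^*(u)$ and $y'=v^*(x)$. The middle term of (2.7) equals $p:=\Gamma_x(y)-\Gamma_x(y')\ge0$. Put $p':=\Gamma_u(y')-\Gamma_u(y)\ge0$. By Lemma 1 and (2.1) with $\tau=1$,

$$\sigma S_\psi(y,y')\le p+p'\le\mu D_h(x,u)+\tfrac\sigma2S_\psi(y,y').$$

Both bounds follow. The first bound and (2.6) show that $v^*$ is continuous. Since $D_h(x,u)=o(\|x-u\|)$ as $x\to u$, (2.7) gives the gradient formula. □

## 3. A Convergence Mechanism Based on Cumulative Decrease

The mechanisms of Bolte et al. [2] and Cohen and Teboulle [9] require a decrease at every iteration. Our estimates control only sums over iterations, so we use a variant based on tail sums. Similar tail arguments are known for evolution equations (see, e.g., Feireisl and Simondon [12]).

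A proper lsc function $\Psi$ has the *KL property* at $\bar x$ if there are $\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to\mathbb R_+$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that

$$\varphi'(\Psi(x)-\Psi(\bar x))\operatorname{dist}(0,\partial\Psi(x))\ge1$$

for all $x$ near $\bar x$ with $0<\Psi(x)-\Psi(\bar x)<\eta$. If $\Psi$ is constant on a compact set and has the KL property at each of its points, then a single pair $(\eta,\varphi)$ works on a neighborhood of that set [2, lemma 6]. Proper lsc functions definable in an o-minimal structure have the KL property (Bolte et al. [3]). These include semialgebraic functions and the function $\Theta$ of Example 1.

Consider a proper lsc $\Psi:\mathcal U\to(-\infty,\infty]$ and a sequence $\{(x^k,z_k)\}\subseteq\operatorname{dom}\Psi\times\mathbb R_+$.

**Condition 1 (Cumulative Decrease).** *We have $\sum_kz_k^2<\infty$ and $\Psi(x^k)\to\bar\Psi\in\mathbb R$, and there are $c_1,c_2>0$ such that, for all $k$,*

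$$T_k:=\sum_{j\ge k}z_j^2\le c_1(\Psi(x^{k+1})-\bar\Psi)+c_2z_k^2.$$

**Condition 2 (Subgradient Bound).** *There is $c_3>0$ such that, for all $k$, $\|x^{k+1}-x^k\|\le z_k$ and $\operatorname{dist}(0,\partial\Psi(x^{k+1}))\le c_3z_k$.*

**Condition 3 (Continuity).** *Along any subsequence converging to a point $\bar x\in\mathcal U$, we have $\limsup\Psi(x^k)\le\Psi(\bar x)$.*

**Theorem 1 (Abstract Convergence).** *Suppose that Conditions 1–3 hold and $\{x^k\}$ lies in a compact subset of $\mathcal U$. Then every cluster point is critical for $\Psi$ and has value $\bar\Psi$. If $\Psi$ has the KL property at these points, then $\sum_kz_k<\infty$ and $\{x^k\}$ converges.*

**Proof.** Condition 3 and lower semicontinuity give $\Psi=\bar\Psi$ on the compact set of cluster points. Since $z_k\to0$, these points are critical by Condition 2 and the closedness of the limiting subdifferential.

Assume the KL property. For all large $k$ with $\Psi(x^{k+1})>\bar\Psi$, its uniform version gives $c_3z_k\varphi'(\Psi(x^{k+1})-\bar\Psi)\ge1$. Take a large $k$ with $z_k>0$. If $T_k\le2c_2z_k^2$, then

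$$z_k\le\sqrt{2c_2}\,\frac{T_k-T_{k+1}}{\sqrt{T_k}}\le2\sqrt{2c_2}\,\big(\sqrt{T_k}-\sqrt{T_{k+1}}\big).$$

Otherwise, Condition 1 gives $\Psi(x^{k+1})-\bar\Psi>T_k/(2c_1)$. By concavity of $\varphi$,

$$z_k\le c_3\varphi'\Big(\frac{T_k}{2c_1}\Big)z_k^2\le2c_1c_3\Big[\varphi\Big(\frac{T_k}{2c_1}\Big)-\varphi\Big(\frac{T_{k+1}}{2c_1}\Big)\Big].$$

Both right sides are nonnegative and telescope, so $\sum_kz_k<\infty$. By Condition 2, $\{x^k\}$ is a Cauchy sequence. □

## 4. Convergence Analysis of Parallel and Alternating DBDA

Assumption 1 is in force throughout this section. With the convention $u^{-1}:=u^0$, write

$$\Gamma_k:=\Gamma_{u^k},\qquad y^k:=v^*(u^k),\qquad d_k:=D_h(u^{k+1},u^k),\qquad e_k:=S_\psi(y^k,v^{k+1}).$$

Thus $d_k$ is the step length and $e_k$ is the inner error. The next example shows that $e_k$ cannot be bounded in terms of $e_{k-1}$, $d_{k-1}$, and the constants of Assumption 1. Hence [9, lemma 6] has no kernel-independent analogue.

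**Example 2 (Failure of One-Step Estimates).** Let $n=m=1$, $M>1$, $h(u)=u^2/2$, and $g=0$. Let $\psi(v)$ equal $v^2/2$ for $v\ge0$ and $M^8v^2/2$ for $v<0$, and put $c(u,v)=uv-\psi(v)$. We may take $\sigma=\mu=1$, $L_{uu}=0$, and $L_{vv}=2$. Step (2.2) reads $\psi'(v^{k+1})=(\psi'(v^k)+u^k)/2$. If $u^{k-1}=0$, $u^k=1/M$, and $v^k=-M^{-6}$, then

$$e_{k-1}=M^{-4},\qquad d_{k-1}=M^{-2}/2,\qquad e_k\ge M/2.$$

### 4.1. Three Estimates for Algorithm 1

Define

$$\delta_k(v):=c(u^{k+1},v)-c(u^k,v),\qquad \gamma_{j,k}:=\Gamma_j(y^k)-\Gamma_j(y^j),\qquad p_k:=\gamma_{k+1,k}.$$

Note that $\delta_k=\Gamma_k-\Gamma_{k+1}$ on $V$. Lemmas 1 and 2 give

$$\gamma_{j,k}\ge\sigma D_\psi(y^k,y^j),\qquad \phi(u^{k+1})-\phi(u^k)=\delta_k(y^k)+p_k,\qquad 0\le p_k\le2\mu d_k.\tag{4.1}$$

The first two estimates hold for an arbitrary sequence $\{u^k\}\subset\mathcal U$, with $\{v^k\}$ generated by (2.2).

**Lemma 3 (Drift of the Maximizers).** *For $0\le j<k$,*

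$$\sigma S_\psi(y^j,y^k)\le2(k-j)\mu\sum_{l=j}^{k-1}d_l.\tag{4.2}$$

**Proof.** Use (4.1), and then apply (2.1) with $\tau=k-j$ to each term of the sum:

$$\sigma S_\psi(y^j,y^k)\le\gamma_{j,k}+\gamma_{k,j}=\sum_{l=j}^{k-1}\big[\delta_l(y^k)-\delta_l(y^j)\big]\le(k-j)\mu\sum_{l=j}^{k-1}d_l+\frac\sigma2S_\psi(y^j,y^k).\quad\square$$

Let $\mathcal D_N,\mathcal E_N,\mathcal P_N$ be the sums of $d_k,e_k,p_k$ over $0\le k<N$. The starting point enters through the affine function

$$\varrho(y):=D_\psi(y,v^0)-D_\psi(y,y^0)=D_\psi(y^0,v^0)+\langle\nabla\psi(y^0)-\nabla\psi(v^0),y-y^0\rangle\tag{4.3}$$

and its weighted average

$$R_N:=\frac1\kappa\sum_{k\ge0}q^k\varrho\big(y^{\min\{k,N\}}\big).$$

We shall use the identities

$$\sum_{i\ge0}q^i=\kappa,\qquad\sum_{i\ge0}iq^i=\kappa(\kappa-1),\qquad\sum_{i\ge0}i(i+1)q^i=2\kappa^2(\kappa-1).\tag{4.4}$$

**Lemma 4 (Total Error of the $v$-Steps).** *For every $N\ge1$,*

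$$\frac{\sigma}{\kappa-1}\mathcal E_N+\mathcal P_N\le2\kappa\mu\mathcal D_N+\sigma R_N.\tag{4.5}$$

**Proof.** Redefine $u^k:=u^N$ for $k>N$, and continue the steps (2.2) indefinitely. No quantity in (4.5) changes. Now $d_k=p_k=0$ for $k\ge N$, and $\gamma_{j,k}=0$ for $j,k\ge N$.

*Step 1: comparison with the current maximizer.* The point $v^{j+1}$ minimizes

$$Q_j(v):=g(v)-c(u^j,v^j)-\langle\nabla_vc(u^j,v^j),v-v^j\rangle+L_{vv}D_\psi(v,v^j).$$

Assumption 1(ii) gives $\Gamma_j\le Q_j\le\Gamma_j+qL_{vv}D_\psi(\cdot,v^j)$ on $V$. Applying Lemma 1 to $Q_j$, we obtain the usual Bregman gradient inequality (cf. [17]):

$$\Gamma_j(v^{j+1})-\Gamma_j(y)+L_{vv}D_\psi(y,v^{j+1})\le qL_{vv}D_\psi(y,v^j),\qquad y\in V.$$

Fix $k$, take $y=y^k$, multiply by $q^{k-j}$, and sum over $j=0,\dots,k$. By Lemma 1,

$$\Gamma_j(v^{j+1})-\Gamma_j(y^k)\ge\sigma D_\psi(v^{j+1},y^j)-\gamma_{j,k}.$$

Therefore,

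$$L_{vv}D_\psi(y^k,v^{k+1})+\sigma\sum_{j=0}^kq^{k-j}D_\psi(v^{j+1},y^j)\le q^{k+1}L_{vv}D_\psi(y^k,v^0)+\sum_{j=0}^kq^{k-j}\gamma_{j,k}.$$

All terms are nonnegative, and we sum over $k\ge0$. Each distance $D_\psi(v^{j+1},y^j)$ receives total weight $\sigma\kappa=L_{vv}$, which is also the weight of the reversed distance. Hence

$$L_{vv}\sum_{k\ge0}e_k\le L_{vv}\sum_{k\ge0}q^{k+1}D_\psi(y^k,v^0)+\sum_{i\ge1}q^iW_i,\qquad W_i:=\sum_{j\ge0}\gamma_{j,j+i}.\tag{4.6}$$

Each $W_i$ is a finite sum, and $W_0=0$.

*Step 2: a recursion for $W_i$.* For $i\ge1$, the definitions give

$$\gamma_{j,j+i}-\gamma_{j+1,j+i}+p_j=\delta_j(y^{j+i})-\delta_j(y^j).$$

By (2.1) with $\tau=i$ and Lemma 3, the right side is at most $i\mu d_j+\mu\sum_{l=j}^{j+i-1}d_l$. Summing over $j\ge0$ yields

$$W_i-(W_{i-1}-\gamma_{0,i-1})+\mathcal P_N\le2i\mu\mathcal D_N.$$

By induction,

$$W_i\le i(i+1)\mu\mathcal D_N-i\mathcal P_N-\sum_{k=0}^{i-1}\gamma_{0,k}.$$

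Using (4.4) and $\gamma_{0,k}\ge\sigma D_\psi(y^k,y^0)$, we get

$$\sum_{i\ge1}q^iW_i\le\kappa(\kappa-1)\big(2\kappa\mu\mathcal D_N-\mathcal P_N\big)-L_{vv}\sum_{k\ge0}q^{k+1}D_\psi(y^k,y^0).$$

Substitute this into (4.6). The two series of Bregman distances converge, since $y^k$ takes finitely many values, and their difference is $L_{vv}q\kappa R_N=\kappa(\kappa-1)\sigma R_N$. Dividing by $\kappa(\kappa-1)$ proves (4.5). □

We now turn to the $u$-step. Define

$$a_k:=f(u^k)-f(u^{k+1})-\langle\nabla_uc(u^k,w^k),u^{k+1}-u^k\rangle-\frac{d_k}\alpha,\qquad r_k:=\frac{\sigma e_{k-\iota}}{2(\kappa-1)}+\iota\mu d_{k-1}.$$

By (2.3), $a_k\ge0$.

**Lemma 5 (Change in $\Theta$ over a $u$-Step).** *For all $k\ge0$ and $x\in\mathcal U$,*

$$|c(x,y^k)-c(u^k,y^k)-c(x,w^k)+c(u^k,w^k)|\le\ell\mu D_h(x,u^k)+r_k,\tag{4.7}$$

$$\Theta(u^{k+1})-\Theta(u^k)\le-a_k-\Big(\frac1\alpha-L_{uu}-\ell\mu\Big)d_k+p_k+r_k.\tag{4.8}$$

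**Proof.** For $\iota=0$, (4.7) is (2.1) with $\tau=\kappa-1\ge1$. For $\iota=1$, split the mixed difference at $y^{k-1}$. Apply (2.1) to the pair $(y^{k-1},v^k)$ with $\tau=\kappa-1$, and to the pair $(y^k,y^{k-1})$ with $\tau=1$. Then use $\sigma S_\psi(y^k,y^{k-1})\le2\mu d_{k-1}$ from Lemma 2.

Next, Assumption 1(ii) gives $\delta_k(w^k)\le\langle\nabla_uc(u^k,w^k),u^{k+1}-u^k\rangle+L_{uu}d_k$. Thus

$$f(u^{k+1})-f(u^k)\le-a_k-(1/\alpha-L_{uu})d_k-\delta_k(w^k).$$

Add the identity in (4.1), and bound $\delta_k(y^k)-\delta_k(w^k)$ by (4.7) with $x=u^{k+1}$. □

### 4.2. Cumulative Decrease and Summability

**Lemma 6 (Cumulative Decrease of $\Theta$).** *Let $B_N:=\frac\sigma2(R_N+e_{-1})$, where $e_{-1}=S_\psi(y^0,v^0)$. For every $N\ge1$,*

$$\sum_{k<N}r_k\le(\kappa+\iota)\mu\mathcal D_N-\tfrac12\mathcal P_N+B_N,\tag{4.9}$$

$$\Theta(u^N)+\sum_{k<N}a_k+\Big(\frac1\alpha-\Lambda\Big)\mathcal D_N\le\Theta(u^0)+B_N.\tag{4.10}$$

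**Proof.** Since $d_{-1}=0$ and $\kappa\ge2$,

$$\sum_{k<N}r_k\le\frac{\sigma\mathcal E_N}{2(\kappa-1)}+\frac\sigma2e_{-1}+\iota\mu\mathcal D_N.$$

Lemma 4 now gives (4.9). To obtain (4.10), sum (4.8), insert (4.9), and use $\frac12\mathcal P_N\le\mu\mathcal D_N$. The total coefficient of $\mu\mathcal D_N$ is $\ell+(\kappa+\iota)+1=2(\kappa+\iota)$. □

The next result needs no boundedness of the iterates and no further assumption on the kernels.

**Theorem 2 (Summability for Arbitrary Kernels).** *Let $\alpha<1/\Lambda$. From every starting point, either version of DBDA satisfies $\sup_k\Theta(u^k)<\infty$ and*

$$\sum_{k\ge0}\Big[D_h(u^{k+1},u^k)+S_\psi\big(v^*(u^k),v^{k+1}\big)\Big]<\infty.$$

**Proof.** Since $\varrho$ is affine, (2.6) provides $C>0$ with $\varrho(y)\le C(1+D_\psi(y,y^0))$ on $V$. By Lemma 3,

$$\sigma D_\psi\big(y^{\min\{k,N\}},y^0\big)\le2k\mu\mathcal D_N.\tag{4.11}$$

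For integers $N\ge T$, it follows that

$$R_N\le\max_{k\le T}|\varrho(y^k)|+C+\frac{2C\mu}{\kappa\sigma}\mathcal D_N\sum_{k>T}kq^k.$$

The last series tends to zero as $T\to\infty$. Fixing a large $T$, we obtain $B_N\le C'+\frac12(1/\alpha-\Lambda)\mathcal D_N$ for all $N\ge T$, with $C'$ independent of $N$. As $\Theta\ge\underline\Theta$, (4.10) bounds both $\mathcal D_N$ and $\Theta(u^N)$. Lemma 4 then bounds $\mathcal E_N$. □

### 4.3. Iteration Complexity and Convergence

Assumption 1 involves no norm, so we measure stationarity through the kernel. Let

$$\mathcal G(u):=\frac4\alpha\sup_{x\in\mathcal U}\Big\{\Theta(u)-\Theta(x)-\frac2\alpha D_h(x,u)\Big\}\ \ge0.$$

This is a scaled gap between $\Theta$ and its Bregman–Moreau envelope; see Fatkhullin and He [11] for related measures. If $\mathcal G(u)=0$, then $u$ is critical. The scaling makes $\mathcal G=\|\nabla\Theta\|^2$ when $h=\frac12\|\cdot\|^2$ on $\mathbb R^n$ and $\Theta$ is affine.

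The initial error is measured by

$$\Delta:=\Theta(u^0)-\underline\Theta+\frac\sigma2E_0,\qquad E_0:=S_\psi(y^0,v^0)+\sup_{y\in V}\{D_\psi(y,v^0)-2D_\psi(y,y^0)\}\ge0.$$

By (4.3), $E_0$ is finite when $V$ is bounded or $\psi$ is supercoercive, and $E_0=0$ when $v^0=y^0$. For $\psi=\frac12\|\cdot\|^2$, we have $E_0\le2\|v^0-y^0\|^2$.

**Theorem 3 (Iteration Complexity).** *Let $\alpha\le1/(2\Lambda)$. For either version of DBDA,*

$$\sum_{k\ge0}d_k\le4\alpha\Delta,\qquad\sum_{k\ge0}e_k\le\frac{6\kappa\Delta}\sigma.$$

*Suppose also that $L_{uu}h+c(\cdot,v)$ is convex for every $v\in V$, as is the case under (1.1). Then $\sum_{k\ge0}\mathcal G(u^k)\le12\Delta/\alpha$. In particular, under (1.1) and with $1/\alpha=4(\kappa+2)^2L$,*

$$\min_{0\le k<N}\mathcal G(u^k)\le\epsilon^2\qquad\text{whenever}\quad N\ge48(\kappa+2)^2L\Delta\,\epsilon^{-2}.$$

**Proof.** By the definition of $E_0$, we have $\varrho(y)+e_{-1}\le E_0+D_\psi(y,y^0)$ on $V$. Together with (4.11) and (4.4), this gives

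$$B_N\le\frac\sigma2E_0+(\kappa-1)\mu\mathcal D_N\le\frac\sigma2E_0+\frac\Lambda2\mathcal D_N.$$

Since $1/\alpha-3\Lambda/2\ge1/(4\alpha)\ge\Lambda/2$, (4.10) yields

$$\sum_{k<N}a_k+\frac\Lambda2\mathcal D_N\le\sum_{k<N}a_k+\frac{\mathcal D_N}{4\alpha}\le\Delta.$$

This proves the first bound and shows that $B_N\le2\Delta$. Lemma 4 gives $\sigma\mathcal E_N/(\kappa-1)\le\Lambda\mathcal D_N+2B_N\le6\Delta$, which proves the second. Moreover, (4.9) gives $\sum_{k<N}(a_k+r_k)\le3\Delta$.

Now let $x\in\mathcal U$. The definition of $\phi$, then (4.7) with the additional convexity assumption, and finally the minimality of $u^{k+1}$ in (2.3) give

$$\begin{aligned}\Theta(x)-\Theta(u^k)&\ge f(x)-f(u^k)+c(x,y^k)-c(u^k,y^k)\\&\ge f(x)-f(u^k)+\langle\nabla_uc(u^k,w^k),x-u^k\rangle-(L_{uu}+\ell\mu)D_h(x,u^k)-r_k\\&\ge-a_k-r_k-(1/\alpha+L_{uu}+\ell\mu)D_h(x,u^k).\end{aligned}$$

As $L_{uu}+\ell\mu\le1/\alpha$, we obtain $\mathcal G(u^k)\le4(a_k+r_k)/\alpha$. Summing over $k$ completes the proof. □

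For convergence of the iterates, we add local regularity. Its constants do not affect the step size.

**Assumption 2 (Local Regularity).** *The gradients of $h$, $\psi$, and $c$ are locally Lipschitz continuous. The kernels are strongly convex on compact convex subsets of their domains.*

This holds, for example, for $C^2$ data with positive definite kernel Hessians, as in Example 1.

**Theorem 4 (Subsequence and Global Convergence).** *Let Assumption 2 hold and $\alpha<1/\Lambda$. Suppose that the sequence $\{u^k\}$ generated by either version of DBDA lies in a compact subset of $\mathcal U$. By Theorem 2, this is automatic if $\Theta$ has compact sublevel sets. Then the following hold.*

i. *The values $\Theta(u^k)$ converge, $v^k-v^*(u^k)\to0$, and $\sum_{k\ge1}\operatorname{dist}^2(0,\partial\Theta(u^k))<\infty$. Every cluster point of $\{u^k\}$ is critical for $\Theta$.*

ii. *If $\Theta$ has the KL property, then $\{u^k\}$ has finite length and converges to a critical point $\bar u$, and $v^k\to v^*(\bar u)$.*

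**Proof.** By Lemma 2, $\{y^k\}$ lies in a compact subset of $\mathcal V$. Theorem 2 and (2.6) give $v^{k+1}-y^k\to0$. Hence all the points $u^k,v^k,y^k$ lie in fixed compact convex subsets of the two domains. On these sets, the gradients are Lipschitz and the Bregman distances are comparable to squared Euclidean distances. Below, $C$ denotes positive constants independent of $k$ and $N$.

Put

$$t_k:=\|v^k-y^k\|,\qquad z_k:=\|u^{k+1}-u^k\|+t_k+t_{k+1}.$$

Lemma 2 gives $\|y^{k+1}-y^k\|\le C\|u^{k+1}-u^k\|$, so $t_{k+1}^2\le C(d_k+e_k)$. Thus $\sum_kz_k^2<\infty$ by Theorem 2. We verify Conditions 1–3 for $\Psi=\Theta$ and $x^k=u^k$.

*Condition 1.* Apply Lemmas 4 and 6 to the run that starts at $(u^k,v^k)$, and write $\mathcal D=\sum_{j=k}^{k+N-1}d_j$. Lemma 3 gives $\|y^{k+\min\{i,N\}}-y^k\|\le C\sqrt{i\mathcal D}$. By (4.3), the quantity $B_N$ of this run satisfies

$$B_N\le Ct_k^2+Ct_k\sqrt{\mathcal D}\le Ct_k^2+\tfrac12(1/\alpha-\Lambda)\mathcal D.$$

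The two lemmas therefore give

$$\tfrac12(1/\alpha-\Lambda)\mathcal D\le\Theta(u^k)-\Theta(u^{k+N})+Ct_k^2,\qquad\sum_{j=k}^{k+N-1}e_j\le C(\mathcal D+t_k^2).\tag{4.12}$$

The first inequality implies $\limsup_j\Theta(u^j)\le\Theta(u^k)+Ct_k^2$ for every $k$. Since $t_k\to0$ and $\Theta$ is bounded below, $\Theta(u^k)$ has a finite limit $\bar\Theta$. Letting $N\to\infty$ in (4.12), with $k+1$ in place of $k$, we obtain constants $c_1,c_2>0$ such that

$$\sum_{j\ge k}z_j^2\le z_k^2+C\Big(t_{k+1}^2+\sum_{j\ge k+1}d_j\Big)\le c_1(\Theta(u^{k+1})-\bar\Theta)+c_2z_k^2.$$

*Condition 2.* By Lemma 2, $\partial\Theta=\partial f+\nabla\phi$. The optimality condition for (2.3) then gives

$$\nabla_uc(u^{k+1},y^{k+1})-\nabla_uc(u^k,w^k)-\tfrac1\alpha\big(\nabla h(u^{k+1})-\nabla h(u^k)\big)\in\partial\Theta(u^{k+1}).$$

For both versions, $\|y^{k+1}-w^k\|\le Cz_k$, so this vector has norm at most $Cz_k$.

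*Condition 3.* Let $u^k\to\bar u$ along a subsequence. Then $u^{k-1}\to\bar u$ along the same indices. By (2.3),

$$f(u^k)\le f(\bar u)+\langle\nabla_uc(u^{k-1},w^{k-1}),\bar u-u^k\rangle+\tfrac1\alpha D_h(\bar u,u^{k-1}).$$

The last two terms tend to zero, and $\phi$ is continuous.

Both assertions now follow from Theorem 1, the summability of $z_k^2$, and the continuity of $v^*$. □

## 5. Sharpness of the Step Size

We finally show that $\Lambda$ cannot be lowered by more than $\mu$. In the construction, $u^k$ travels around a circle. The ascent variable lags behind its maximizer, and this lag pushes $u^k$ forward.

**Theorem 5 (Cycles of Noncritical Points).** *Fix $\iota\in\{0,1\}$, $L_{uu}\ge0$, $L_{vv}\ge2\sigma>0$, and $\mu>0$, and let $0<1/\alpha<\Lambda-\mu$. There is a semialgebraic instance with $n=m=2$ and Euclidean kernels that satisfies Assumptions 1 and 2 with these constants and has the following property. From a suitable starting point, the iterates of DBDA are uniquely determined, periodic, and nonconstant, and no $u^k$ is critical for $\Theta$.*

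**Proof.** Since $\Lambda-\mu=L_{uu}+\mu+2\ell\mu$, we can choose $s\in(0,1)$ with

$$\ell\mu<\frac1{s\alpha}-L_{uu}-\mu<2\ell\mu.\tag{5.1}$$

Identify $\mathbb R^2$ with $\mathbb C$. Put $b=\sqrt{s\mu\sigma}$, $g=0$, and

$$c(u,v)=\frac{sL_{uu}}2|u|^2+b\langle u,v\rangle-\frac\sigma2|v|^2,\qquad\text{so that}\qquad\phi(u)=\frac s2(L_{uu}+\mu)|u|^2.$$

Let $f$ be the indicator of a nonempty compact set $X$, to be chosen below. Both assumptions hold (see Remark 2).

For a large integer $J$, set $\theta=2\pi/J$, $\omega=e^{\mathrm i\theta}$, and $\zeta=1/(1+\kappa(\omega-1))$. The sequences

$$u^k=\omega^k,\qquad v^k=(b/\sigma)\zeta\omega^k$$

satisfy (2.2), which here reads $v^{k+1}=v^k+(bu^k-\sigma v^k)/(\kappa\sigma)$. Step (2.3) projects the point $u^k-\alpha\nabla_uc(u^k,w^k)=\xi\omega^k$ onto $X$, where

$$\xi=1-s\alpha L_{uu}-s\alpha\mu\zeta\omega^{1-\iota}=1-s\alpha(L_{uu}+\mu)+\mathrm i\,s\alpha\mu\ell\,\theta+O(\theta^2).$$

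By (5.1), $(\arg\xi)/\theta$ tends to a number in $(1/2,1)$ as $J\to\infty$. Fix $J$ so large that $\theta/2<\arg\xi<\theta$. Then $1$ is the unique $J$th root of unity nearest to $\xi/\omega$, and the unit vector

$$\nu:=\frac{\xi/\omega-1}{|\xi/\omega-1|}$$

is not real.

Let $Z$ be the closed disc with center $1-\varepsilon\nu$ and radius $\varepsilon$, and let $X=\bigcup_{j=0}^{J-1}\omega^jZ$. The projection of $\xi/\omega$ onto $Z$ is $1$. For small $\varepsilon>0$, the discs are disjoint and $1$ is also the unique projection of $\xi/\omega$ onto $X$. By rotational symmetry, the unique projection of $\xi\omega^k$ onto $X$ is $\omega^{k+1}$. Thus DBDA generates the displayed periodic sequences. Finally,

$$\partial\Theta(\omega^k)=\omega^k\big(s(L_{uu}+\mu)+\mathbb R_+\nu\big),$$

and this set does not contain $0$ because $\nu$ is not real. □

**Corollary 1 (Step Size Thresholds).**

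i. *Under (1.1) with $\kappa\ge2$, Theorems 2 and 4 apply to both methods when $1/\alpha\ge2(\kappa+2)^2L$. When $1/\alpha\le2(\kappa-1)^2L$, each method cycles through noncritical points on some instance satisfying (1.1).*

ii. *Suppose that $L_{uu}+2\kappa\mu<1/\alpha<L_{uu}+(2\kappa+1)\mu$. Then Theorems 2 and 4 apply to the alternating method, whatever the kernels, whereas the parallel method cycles through noncritical points on a Euclidean instance.*

**Proof.** The first claim of item i follows from Proposition 1. For the second, apply Theorem 5 with $L_{vv}=L$, $L_{uu}=\sigma$, and $\mu=(L^2-\sigma^2)/\sigma$. For $s=1$, the Hessian of $c$ would have eigenvalues $\pm L$. Taking $s<1$ replaces $u$ by $\sqrt s\,u$ and does not increase the norm of the Hessian, so (1.1) holds. Moreover,

$$\Lambda-\mu\ge(2\kappa^2-\kappa-2+2/\kappa)L>2(\kappa-1)^2L.$$

In item ii, the two endpoints are $\Lambda$ for $\iota=0$ and $\Lambda-\mu$ for $\iota=1$. □

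**Remark 3 (What Is Not Settled).** The worst-case threshold for $1/\alpha$ over all kernels lies in $[\Lambda-\mu,\Lambda]$, an interval of relative width at most $1/(2\kappa)$. We have not determined its exact position. Theorems 2 and 3 allow $u^k$ to approach the boundary of $\mathcal U$, but Theorem 4 makes no claim in that case.
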